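# The Price of Convexity in Counterfactual Mean-variance Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an estimated counterfactual optimization problem can be both convex and doubly robust. Suppose there are $k$ outcomes and $n$ observations, and that the propensity score and outcome regression have errors $\epsilon$ and $\delta$. Under a kurtosis bound, the counterfactual variance of any allocation can be estimated at rate $n^{-1/2}+\epsilon\delta$ in every dimension. We prove that if the estimated objective must be convex in the allocation, the minimax rate becomes
$$n^{-1/2}+\epsilon\delta+\min\{\epsilon,\ \delta,\ \delta k/n\}.$$
Thus for $k\ge n$, no positive semidefinite matrix, nonnegative weighting or fitted counterfactual distribution is doubly robust for all allocations. The obstruction also arises for Gaussian data, and for every non-affine convex loss of polynomial growth. The upper bound uses a new tuning-free covariance estimator that is positive semidefinite by construction. In a Gaussian model we find two sharp thresholds in $k/n$. Positive semidefinite estimators lose semiparametric efficiency at the first and lose second-order bias at the second. Between the thresholds we compute their exact efficiency bound.

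## 1 Introduction

A counterfactual mean-variance program allocates resources among $k$ outcomes, using the mean and covariance they would have under an intervention. Kim, Mishler and Zubizarreta (2022) estimate these moments by a doubly robust method and solve the resulting quadratic program. Double robustness permits flexible nuisance estimation, but the estimated covariance can be indefinite, and the program is then nonconvex. They show that for fixed $k$ the matrix can be corrected at no cost in rate.

Without an intervention, convexity is free in every dimension. The sample covariance is positive semidefinite (PSD), and it estimates the variance of each allocation at rate $n^{-1/2}$ however large $k$ is. We show that this fails under confounding, and we determine by how much.

### 1.1 Related Work

Much work seeks doubly robust estimators that respect the constraints on their target. Examples include bounded estimators (Robins et al. 2007; Tan 2010), targeted substitution estimators (van der Laan and Rubin 2006), and isotonic corrections (Westling et al. 2020). Nonnegative balancing weights (Zubizarreta 2015) have a similar motivation. Orthogonal losses (Foster and Syrgkanis 2023) can be nonconvex, and van der Laan, Carone and Luedtke (2024) avoid this with efficient plug-in risks built on a sieve. In these settings, as in Theorem 4.2 of Kim et al. (2022), the constraint is asymptotically free.

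Indefinite covariance estimates also arise in regression with missing covariates. Loh and Wainwright (2012) optimize the nonconvex objective directly, and Datta and Zou (2017) project in the entrywise maximum norm. A conflict between nonnegativity and exact unbiasedness is classical for variance components (LaMotte 1973). Our minimax bounds assume neither unbiasedness nor a nearly singular covariance.

We use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). Jin and Syrgkanis (2024) proved that the product rate is optimal in it for average treatment effects; see Liu, Mukherjee and Robins (2026) on admissibility. Those results concern a single functional. To our knowledge, no earlier result shows that convexity changes the minimax rate.

### 1.2 Contribution and Outline

Section 2 defines the problem. Section 3 gives our estimator and our main result, the minimax rate of convex estimators for all $n,k,\epsilon,\delta$. It also extends the lower bound to general convex losses. Section 4 gives the sharp thresholds and the efficiency bound. Section 5 concludes. All proofs are in the supplementary material.

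## 2 Problem Formulation

We observe i.i.d. copies $Z_1,\dots,Z_n$ of $Z=(Y,A,X)$, with outcomes $Y\in\mathbb R^k$, a binary treatment $A$ and covariates $X$. Fix a treatment level $a$, and let the counterfactual $Y^a$ have mean $m^a$ and covariance $\Sigma^a$. The counterfactual mean-variance program minimizes $\tfrac12 f(w)-\lambda w^\top m^a$ over a convex set, where
$$f(w)=w^\top\Sigma^a w .$$
We make the usual identification assumptions:

- **(C1)** $Y=Y^a$ if $A=a$.
- **(C2)** $A\perp\!\!\!\perp Y^a\mid X$.
- **(C3)** $\pi(X)=\mathbb P(A=a\mid X)>0$.

To treat first and second moments together, put
$$\bar Y=(1,Y^\top)^\top,\qquad \sigma(X)=\mathbb E[\bar Y\bar Y^\top\mid X,A=a],\qquad \Gamma=\mathbb E\,\sigma(X).$$
Then $\Sigma^a=\mathsf s(\Gamma)$, where $\mathsf s(M)$ is the Schur complement of the top left entry of $M$. For $M\succeq0$ it is the PSD matrix given by $w^\top\mathsf s(M)w=\min_{x\in\mathbb R}(x,w^\top)M(x,w^\top)^\top$.

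Fix constants $K\ge8$ and $0<\eta\le1/3$. We assume the following for all $u\in\mathbb R^{k+1}$:

- **(B1)** The nuisance estimates $\hat\pi,\hat\sigma$ are fixed functions, for example fitted on a separate sample. Each $\hat\sigma(x)$ is PSD with top left entry 1, and $\pi,\hat\pi\in[\eta,1]$.
- **(B2)** $\Gamma\succ0$ and $\mathbb E(u^\top\bar Y^a)^4\le K(u^\top\Gamma u)^2$.
- **(B3)** $\|\hat\pi-\pi\|_{2,\mathbb P}\le\epsilon$ and $\|u^\top(\hat\sigma-\sigma)u\|_{2,\mathbb P}\le\delta\,u^\top\Gamma u$.

The condition number of $\Sigma^a$ is unrestricted. Given $(\hat\pi,\hat\sigma)$, let $\mathcal P(\epsilon,\delta)$ be the set of laws satisfying these assumptions. The classical model for double robustness is the subset
$$\mathcal U(\epsilon,\delta)=\mathcal P(\epsilon,0)\cup\mathcal P(0,\delta),$$
in which one nuisance estimate is exactly right but we do not know which.

An estimator is a data-dependent function $\hat f:\mathbb R^k\to\mathbb R$. The minimax risk over a model $\mathcal M$ is
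$$\mathcal R(\mathcal M)=\sup_{\hat\pi,\hat\sigma}\ \inf_{\hat f}\ \sup_{\mathbb P\in\mathcal M}\ \sup_{w\ne0}\ \Big\{\mathbb E\Big(\frac{\hat f(w)}{f(w)}-1\Big)^2\Big\}^{1/2},$$
where the first supremum also ranges over the covariate space. The supremum over $w$ is outside the expectation, so accuracy is required for only one allocation at a time.

We write $\mathcal R_{\rm cvx}$ when $\hat f$ must be convex. This class contains $w^\top\hat\Sigma w$ for every PSD estimator $\hat\Sigma$. In particular, it contains the variance function of any estimated probability distribution for $Y^a$, whether obtained by nonnegative weighting, imputation, targeting or a generative model.

**Notation.** We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the spectral norm, and $\mathbb P_n$ for the empirical mean. For a symmetric $k\times k$ matrix $M$, $\tau(M)=\operatorname{tr}(M)/k$ and $M_+$ is the positive part. Constants in $C,\lesssim,\asymp$ depend only on $K,\eta$ in Section 3, and only on $\pi,\rho,c$ in Section 4.

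## 3 Estimation and Inference

The estimator of Kim et al. (2022) is $\hat\Sigma_{\rm dr}=\mathsf s(\hat\Gamma_{\rm dr})$, where
$$\hat\Gamma_{\rm dr}=\mathbb P_n\Big[\hat\sigma(X)+\frac{\mathbb 1(A=a)}{\hat\pi(X)}\{\bar Y\bar Y^\top-\hat\sigma(X)\}\Big].$$
We add its correction terms one at a time and omit any that could endanger positivity. The decision to omit is made before looking at the unit's treatment and outcome, which keeps the bias small.

Write $\hat\sigma_t=\hat\sigma(X_t)$ and $\hat\pi_t=\hat\pi(X_t)$. Starting from $M_0=0$, set
$$b_t=\mathbb 1\Big\{M_{t-1}\succeq\frac{2t\hat\sigma_t}{\hat\pi_t}\Big\},\qquad
\Delta_t=\hat\sigma_t+b_t\frac{\mathbb 1(A_t=a)}{\hat\pi_t}(\bar Y_t\bar Y_t^\top-\hat\sigma_t),\qquad M_t=M_{t-1}+t\Delta_t .$$
Then $M_t\succeq M_{t-1}/2\succeq0$. Let $M_n'$ come from the same recursion with the sample in reverse order. The *safeguarded estimator* is
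$$\hat\Gamma_{\rm sg}=\frac{M_n+M_n'}{n(n+1)},\qquad \hat\Sigma_{\rm sg}=\mathsf s(\hat\Gamma_{\rm sg}).$$
The factor $t$ downweights the early steps, where omissions are frequent. Over the two passes, every unit has weight $1/n$.

**Theorem 3.1.** *Let $\epsilon,\delta\in[0,1/2]$. The matrix $\hat\Sigma_{\rm sg}$ is PSD, and for every law in $\mathcal P(\epsilon,\delta)$ and every $w\neq0$,*
$$\Big\{\mathbb E\Big(\frac{w^\top\hat\Sigma_{\rm sg}w}{f(w)}-1\Big)^2\Big\}^{1/2}\lesssim n^{-1/2}+\epsilon\delta+\delta\min(1,k/n).$$
*Suppose further that, along a sequence of problems, $k/n\to0$, $\delta\to0$, $\delta k/\sqrt n\to0$, and the variables $\{w^\top(Y^a-m^a)\}^4/f(w)^2$ are uniformly integrable. Then $w^\top(\hat\Sigma_{\rm sg}-\hat\Sigma_{\rm dr})w/f(w)=o_{\mathbb P}(n^{-1/2})$.*

Under the conditions of the second statement, normal limits and confidence intervals for $w^\top\hat\Sigma_{\rm dr}w$ carry over to the PSD estimator. Our main result shows that the dimension-dependent term cannot be avoided.

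**Theorem 3.2.** *For all $n,k\ge1$ and $\epsilon,\delta\in[0,1/2]$,*
$$\mathcal R_{\rm cvx}\{\mathcal P(\epsilon,\delta)\}\asymp n^{-1/2}+\epsilon\delta+\min\{\epsilon,\ \delta,\ \delta k/n\},$$
$$\mathcal R_{\rm cvx}\{\mathcal U(\epsilon,\delta)\}\asymp n^{-1/2}+\min\{\epsilon,\ \delta,\ \delta k/n\}.$$
*Both rates are attained by the better of $\hat\Sigma_{\rm sg}$ and inverse probability weighting. Without the convexity requirement, the last term is absent from both rates.*

Three consequences follow.

1. For $k\ge n$ the convex rate is $n^{-1/2}+\min(\epsilon,\delta)$. No convex estimator improves in rate on the better of weighting and outcome regression.
2. At the customary nuisance rates $\epsilon=\delta=n^{-1/4}$, a convex root-$n$ estimator exists if and only if $k=O(n^{3/4})$.
3. On $\mathcal U(1/2,1/2)$, a uniformly consistent convex estimator exists if and only if $k=o(n)$. A root-$n$ one exists if and only if $k=O(\sqrt n)$.

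The idea of the lower bound is as follows. Let $X$ be a noisy baseline measurement of $Y$. Start from a randomized experiment, and add noise to $X$ along a hidden direction $w$, in arm $a$ only. The other arm now looks less dispersed than arm $a$, so the identified variance $f(w)$ falls. When $k\gg n$, however, adding noise to the data along $w$ is nearly indistinguishable from keeping the data fixed and adding mean-zero noise to $w$. By Jensen's inequality, a convex estimate can then only rise.

This argument does not need a quadratic objective. For a general loss $\ell$, the nuisance estimates are $\hat\pi$ and a conditional law $\hat Q$ for $Y$ given $X$ and $A=a$.

**Theorem 3.3.** *Let $\ell:\mathbb R\to\mathbb R$ be convex, not affine, and of polynomial growth. There is a constant $C_\ell$ such that, for $k\ge C_\ell n$ and $\theta\in(0,1]$, there are $(\hat\pi,\hat Q)$ and a family of laws with these properties.*

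*(i) Each law is Gaussian within arms and has $\pi\ge1/3$. One nuisance estimate is exact. The other has error at most $\theta$, measured in $L_2$ for $\hat\pi$ and in root mean squared Hellinger distance for $\hat Q$.*

*(ii) For every convex estimator of $w\mapsto\mathbb E\,\ell(w^\top Y^a)$, there are a law in the family and a point with $|w|^2\le2$ at which the absolute error is at least $\theta/C_\ell$ with probability at least $1/8$.*

On this family the usual doubly robust estimate is unbiased, with error $O(n^{-1/2})$. In high dimension, its nonconvexity therefore cannot be removed without losing double robustness.

**Remark 1 (Optimal solutions).** Suppose $m^a$ is known and the feasible set is a line $\{xw:x\in\mathbb R\}$. The solution is $x^*=\lambda w^\top m^a/f(w)$, and the plug-in solution satisfies $x^*/\hat x=w^\top\hat\Sigma w/f(w)$. A PSD matrix computed before the feasible set is chosen thus passes the error in Theorem 3.2 to the solution. The lower bound of order $\min\{\epsilon,\delta,\delta k/n\}$ also persists if $w$ is restricted to the simplex; see the end of Section A.2.

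## 4 Calibration in Proportional Dimension

For $k\ll n$, the hardest laws in Theorem 3.2 contain a rare stratum with large variance. For Gaussian data the cost of convexity appears only when $k$ is proportional to $n$, and we can locate it exactly.

Fix $\pi,\rho\in(0,1)$ and $c>0$, and let $k=\lfloor cn\rfloor$. Exactly $\pi n$ units, assumed to be an integer, are in arm $a$, where we observe $(X,Y)\in\mathbb R^{2k}$. In the other arm we observe $X$. Write $Y=\rho X+\sqrt{1-\rho^2}\,\xi$.

The model $\mathcal G(\theta)$ consists of the centered Gaussian laws for which the covariance of $(X,\xi)$ in arm $a$, and that of $X$ in the other arm, are within $\theta$ of the identity in spectral norm. The *reference law* is the one with $\theta=0$. With its nuisance functions, the doubly robust estimator is
$$D=\frac1n\sum_{A_t=a}\Big\{\frac1\pi Y_tY_t^\top-\frac{1-\pi}{\pi}\rho^2X_tX_t^\top\Big\}+\frac1n\sum_{A_t\ne a}\rho^2X_tX_t^\top .$$
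Its risk over $\mathcal G(\theta)$ is $O(n^{-1/2}+\theta^2)$ as $\theta\to0$, for every $c$.

Let $\alpha_+>0>\alpha_-$ be the eigenvalues of
$$\begin{pmatrix}\rho^2&\rho\sqrt{1-\rho^2}/\pi\\ \rho\sqrt{1-\rho^2}/\pi&(1-\rho^2)/\pi\end{pmatrix}.$$
Put $\alpha_0=\rho^2$, $\nu_+=\nu_-=\pi$ and $\nu_0=1-\pi$, so that $\sum_j\nu_j\alpha_j=1$. Rotating $(X,\xi)$ by the eigenvectors gives
$$D=\sum_{j\in\{+,-,0\}}\alpha_jW_j,\qquad W_j=G_j^\top G_j/n .$$
Under the reference law, the $G_j$ are independent $\nu_jn\times k$ standard Gaussian matrices. Define
$$c_1=\max_{0<s<1/|\alpha_-|}\ \sum_j\nu_j\frac{s\alpha_j}{1+s\alpha_j},\qquad c_2=\frac1{|\alpha_-|}.$$
The sum is less than $s$ and has slope 1 at zero, so $0<c_1<c_2$.

### 4.1 The Threshold for Second-order Bias

**Theorem 4.1.** *Let $\theta=\theta_n\to0$. For all large $n$:*

*(i) If $c>c_2$, then $\mathcal R_{\rm cvx}\{\mathcal G(\theta)\}\asymp\theta$.*

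*(ii) If $c<c_2$, then some PSD estimator has risk $O(n^{-1/2}+\theta^2)$ over $\mathcal G(\theta)$.*

Above $c_2$, no convex estimator has a better rate than the constant matrix $I$. The threshold has a simple meaning. Each unit in arm $a$ contributes to $D$ a matrix with a negative eigenvalue close to $\alpha_-k/n$. Second-order bias becomes impossible when that eigenvalue outweighs the population eigenvalue 1.

### 4.2 The Threshold for Efficiency

Call a square-integrable matrix estimator $F$ *locally unbiased* if $\mathbb EF-\Sigma^a$ and its first derivatives in the model parameters vanish at the reference law. This is the class to which the Cramér–Rao bound applies. For unit $w$, that bound is
$$n\operatorname{var}(w^\top Fw)\ge V_{\rm eff}=2\sum_j\nu_j\alpha_j^2=2\Big\{\rho^4+\frac{1-\rho^4}{\pi}\Big\}.$$
It coincides with the semiparametric bound, and $D$ attains it.

Let $V_n$ be the infimum of $\max_{|w|=1}n\operatorname{var}(w^\top Fw)$ at the reference law, over locally unbiased PSD estimators. For $(\gamma,\beta)\in\mathbb R\times\mathbb R^3$, let $\mu_{\gamma,\beta}$ be the limiting spectral law of
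$$q=\gamma I+\sum_j\beta_j(W_j-\nu_jI).\tag{1}$$

**Theorem 4.2.** *If $c<c_2$, then $V_n$ converges to the finite limit*
$$V(c)=\frac2c\Big[\max_{\gamma,\beta}\Big\{2\gamma+2c\sum_j\nu_j\alpha_j\beta_j-\int x_+^2\,d\mu_{\gamma,\beta}(x)\Big\}-1\Big].$$
*Moreover, $V(c)=V_{\rm eff}$ for $c\le c_1$, and $V(c)>V_{\rm eff}$ for $c_1<c<c_2$. If $c>c_2$, no locally unbiased PSD estimator exists for large $n$.*

The bound is attained by a rescaled positive part of a linear combination of $I$ and the trace-normalized $W_j$. As an example, take $\pi=\rho^2=1/2$. Then efficiency is lost at $k/n\approx0.29$, and second-order bias is lost at $k/n=(3+\sqrt{17})/2\approx3.56$.

## 5 Discussion

Convexity and double robustness are compatible in fixed dimension and conflict in high dimension. We have determined the minimax cost of this conflict, and shown that it is not due to any particular method of correction.

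Our results concern an objective that is estimated once and must serve for any allocation, such as a published covariance matrix or a fitted counterfactual distribution. If a low-dimensional feasible set is known in advance, one should restrict to it first and calibrate afterwards. The lower bounds use covariates that predict many directions of the outcome, and further structure on the regression may reduce the cost. The thresholds of Section 4 are local to a Gaussian reference law. Their analogues for general laws, and the boundary case $c=c_2$, remain open.

---

# Supplementary Material

## A Proofs

**Extra notation.** $\mathbb E_t$ denotes expectation given $Z_1,\dots,Z_t$. TV and KL denote total variation distance and Kullback–Leibler divergence. We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the log-Sobolev inequality (Bakry et al. 2014): if $P\propto e^{-V}$ with $\nabla^2V\succeq\kappa I$, then
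$$\mathrm{KL}(Q\,\|\,P)\le\frac1{2\kappa}\sup\Big|\nabla\log\frac{dQ}{dP}\Big|^2.\tag{2}$$

### A.1 Proof of Theorem 3.1

Fix $w\neq0$ and a PSD matrix $\hat\Gamma$. Suppose $|u^\top(\hat\Gamma-\Gamma)u|\le e\,u^\top\Gamma u$ on the plane spanned by $(1,0)$ and $(0,w)$. The variational formula for $\mathsf s$ then gives $|w^\top\mathsf s(\hat\Gamma)w/f(w)-1|\le e$. By polarization, the least such $e$ is at most a constant times the sum of the relative errors at three fixed vectors. It therefore suffices to bound the error of $u^\top\hat\Gamma_{\rm sg}u$ for fixed $u$, and to treat one pass.

The recursion commutes with congruence by an invertible matrix, so we may take $\Gamma=I$. Put
$$B_t=I+\{\hat\sigma_t+\mathbb 1(A_t=a)\bar Y_t\bar Y_t^\top\}/\eta,\qquad L=1+(2\sqrt K+1)/\eta .$$
Both $\Delta_t$ and $\Delta_t-I/8$ lie between $-B_t$ and $B_t$. By (B2), (B3) and Minkowski's inequality,
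$$\{\mathbb E(\operatorname{tr}NB_t)^2\}^{1/2}\le L\operatorname{tr}N\quad\text{for every fixed }N\succeq0.\tag{3}$$
Let $p_t=\mathbb E_{t-1}(1-b_t)$. Since $b_t$ depends only on $X_t$ and the past,
$$\mathbb E_{t-1}\Delta_t-I=\mathbb E_{t-1}\big[\{b_t(\pi/\hat\pi-1)-(1-b_t)\}(\sigma-\hat\sigma)\big],$$
with all functions evaluated at $X_t$. By Cauchy–Schwarz,
$$\|\mathbb E_{t-1}\Delta_t-I\|\le\epsilon\delta/\eta+\delta\sqrt{p_t}.\tag{4}$$

The next lemma adapts the barrier potential of Batson et al. (2012) and Srivastava and Vershynin (2013) to indefinite increments.

**Lemma A.1.** *If $\epsilon\delta\le\eta/4$, then $\mathbb Ep_t\lesssim(k/t)^2$.*

*Proof.* The case $t=1$ is trivial, so we fix $T\ge1$ and bound $\mathbb Ep_{T+1}$. For $0\le t\le T$ let
$$N_t=M_t+\frac18\sum_{s=t+1}^Ts\,I,\qquad \phi_t=\operatorname{tr}N_t^{-1}.$$
Put $\kappa=1/(96L^2)$. Let $t_*$ be the first time at which $T\phi_t>\kappa$, or $T$ if there is none. We show that $\phi_{t\wedge t_*}^2$ is a supermartingale.

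Let $1\le t\le t_*$. Write $R=N_{t-1}^{-1}$, $\phi=\phi_{t-1}$ and $\psi=\operatorname{tr}R^2\le\phi^2$. Since $T\phi\le1$, we have $N_{t-1}\succeq TI$. The increment $J=N_t-N_{t-1}=t(\Delta_t-I/8)$ satisfies $\mathbb E_{t-1}J\succeq tI/8$ by (4).

Also $J\succeq-J_0$, where $J_0=t(b_t\hat\sigma_t/\hat\pi_t+I/8)$. By the definition of $b_t$, we have $0\preceq J_0\preceq\frac34N_{t-1}$, and clearly $J_0\preceq tB_t$. Hence $N_t\succ0$, $N_t^{-1}\preceq4R$, and
$$R-RJR\preceq N_t^{-1}\preceq R+4RJ_0R .$$
Thus $|\phi_t-\phi|\le4t\operatorname{tr}(R^2B_t)$, and (3) gives
$$\mathbb E_{t-1}(\phi_t-\phi)^2\le16t^2L^2\phi^2\psi .$$

Next write $J=tB_t^{1/2}OB_t^{1/2}$ with $O$ symmetric and $\|O\|\le1$. This shows that $JRJ\preceq t^2\operatorname{tr}(RB_t)B_t$. The identity $N_t^{-1}=R-RJR+RJN_t^{-1}JR$, together with (3) and Cauchy–Schwarz, now gives
$$\mathbb E_{t-1}(\phi_t-\phi)\le-t\psi/8+4t^2L^2\phi\psi .$$
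Combining the last two displays,
$$\mathbb E_{t-1}\phi_t^2-\phi^2\le t\phi\psi\,(-\tfrac14+24L^2t\phi)\le0 .$$
Therefore $\mathbb E(T\phi_{t_*})^2\le(T\phi_0)^2\le\{16(k+1)/T\}^2$.

If $T\phi_{t_*}>\kappa$, then $p_{T+1}\le(T\phi_{t_*}/\kappa)^2$. Otherwise $t_*=T$ and $N_T=M_T$. In that case $b_{T+1}=0$ implies $4T\operatorname{tr}(M_T^{-1}B_{T+1})>1$, so $p_{T+1}\le16L^2(T\phi_T)^2$ by (3). Taking expectations proves the lemma. ∎

For unit $u$, decompose $\frac{2}{n(n+1)}\sum_tt\,(u^\top\Delta_tu-1)$ into a martingale and a predictable part. The martingale has $L_2$ norm $O(n^{-1/2})$ by (3). By (4), the predictable part has $L_2$ norm at most
$$\frac{\epsilon\delta}\eta+\frac{2\delta}{n(n+1)}\sum_tt\sqrt{\mathbb Ep_t}.$$
If $\epsilon\delta\le\eta/4$, the second term is $O\{\delta\min(1,k/n)\}$ by Lemma A.1. Otherwise it is at most $\delta\lesssim\epsilon\delta$. This proves the risk bound.

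For the second statement, $\hat\Gamma_{\rm dr}-\hat\Gamma_{\rm sg}$ is the sum over both passes of
$$\frac1{n(n+1)}\sum_tt(1-b_t)\frac{\mathbb 1(A_t=a)}{\hat\pi_t}(\bar Y_t\bar Y_t^\top-\hat\sigma_t).$$
Evaluate this at a unit $u$ in the plane above. The predictable part is $O(\delta k/n)$ in $L_2$, as before. The martingale has variance at most $Cn^{-2}\sum_t\mathbb E\{(1-b_t)(u^\top B_tu)^2\}$. This is $o(1/n)$, because $n^{-1}\sum_t\mathbb Ep_t\to0$ and $(u^\top B_tu)^2$ is uniformly integrable. Uniform integrability follows from the hypothesis, Jensen's inequality and $\delta\to0$. Both estimators of $\Gamma$ have top left entry 1, so the equivalence passes to their Schur complements. ∎

### A.2 Proof of Theorem 3.2

**Upper bounds.** The weighting estimator $\mathbb P_n\{\mathbb 1(A=a)\bar Y\bar Y^\top/\hat\pi\}$ is PSD. By the reduction at the start of Section A.1, its Schur complement has risk $O(n^{-1/2}+\epsilon)$. Together with Theorem 3.1, this gives both convex upper bounds. Without convexity, apply Theorem 3.1 separately to each scalar outcome $w^\top Y$.

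In all lower bounds, outcomes in the other arm are set to zero.

**The term $n^{-1/2}$.** Let $\pi=1/2$ and $Y^a\mid X\sim N\{0,(1+X)I\}$, with both nuisance estimates exact. Apply Le Cam's two-point method to $X\sim\mathrm{Bernoulli}(1/2\pm n^{-1/2}/8)$.

**The term $\epsilon\delta$.** This is the standard mixture argument (Robins et al. 2009; Jin and Syrgkanis 2024). Let $X$ be uniform on $[0,1]$. Given $X$, let $Y_1^a$ equal $\pm\sqrt2$ with probability $r(X)/2$ each, and 0 otherwise. Let the other coordinates be independent standard normal. The null law has $\pi=r=1/2$ and supplies $(\hat\pi,\hat\sigma)$.

Split $[0,1]$ into $N$ equal cells. In each cell let $s(x)$ equal 1 on one half and $-1$ on the other, with the half chosen by an independent fair coin. The alternatives are
$$\pi=\tfrac12(1+\epsilon s/2),\qquad r=\tfrac12(1+\delta s/2-\epsilon\delta/4).$$
They lie in $\mathcal P(\epsilon,\delta)$ and have $\Sigma^a_{11}=1-\epsilon\delta/4$. Averaged over the coin, $\pi$ and $\pi r$ take their null values. The mixture therefore agrees with the null unless two observations share a cell, so $\mathrm{TV}\le n^2/N$. Let $N\to\infty$.

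**The price of convexity.** It is known that a weak spike in a large covariance matrix is hard to detect (Onatski et al. 2013). We need a further property: changing the set of spiked observations can be imitated by moving the direction of the spike symmetrically.

Let $S'\subseteq S\subseteq\{1,\dots,n\}$ be random sets whose sizes have mean and variance at most $m$. Let $\theta\in(0,1]$ satisfy $\theta m\le k$. For $g\in\mathbb R^k\setminus\{0\}$, put
$$v=g/|g|,\qquad\vartheta=\frac{\theta|g|^2}{k+\theta|g|^2}.$$
For $T\in\{S,S'\}$, let $\mathsf Q^T_g$ be the following law of $\omega=(S,S',z_1,\dots,z_n)$. Given the sets, the $z_t$ are independent, with law $N(0,I-\vartheta vv^\top)$ for $t\in T$ and $N(0,I)$ otherwise.

**Lemma A.2.** *There are priors $\Pi^S,\Pi^{S'}$ on $\mathbb R^k$ and a random triple $(\omega,g,h)$ with these properties.*

*(i) The law of $(\omega,g)$ is within $\sqrt{\theta m/k}$ in total variation of $\Pi^S(dg)\mathsf Q_g^S(d\omega)$. The same holds for each of $(\omega,g+h)$ and $(\omega,g-h)$, with $S'$ in place of $S$.*

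*(ii) $\mathbb E|h|^2\le\theta m$, and each of $g$, $g+h$, $g-h$ is within $\sqrt{\theta m}$ in $L_2$ of a standard Gaussian vector.*

*Proof.* Let the $z_t$ be standard Gaussian and independent of the sets. Put
$$\Lambda_T=\Big(I+\frac\theta k\sum_{t\in T}z_tz_t^\top\Big)^{-1},$$
so that $\Lambda_S\preceq\Lambda_{S'}\preceq I$. Given $\omega$, draw $g\sim N(0,\Lambda_S)$ and $h\sim N(0,\Lambda_{S'}-\Lambda_S)$ independently. Then $g\pm h\sim N(0,\Lambda_{S'})$. We have $\mathbb E\operatorname{tr}(I-\Lambda_T)\le\theta m$, and adding an independent $N(0,I-\Lambda_T)$ vector produces a standard Gaussian. This proves (ii).

For (i), fix the sets and consider the joint density proportional to
$$\exp\Big\{-\frac12|g|^2-\frac12\sum_t|z_t|^2-\frac{\theta}{2k}\sum_{t\in T}(z_t^\top g)^2\Big\}.$$
Under it, $z$ given $g$ is distributed as in $\mathsf Q^T_g$, and $g$ given $z$ is $N(0,\Lambda_T)$.

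The marginal law of $z$ has density proportional to $(\det\Lambda_T)^{1/2}$ with respect to the standard Gaussian. Let $x_i$ be the nonzero eigenvalues of $\Lambda_T^{-1}-I$. The squared gradient of the log density is
$$\frac\theta k\sum_i\frac{x_i}{(1+x_i)^2}\le\frac{\theta|T|}{4k}.$$
By (2) and Pinsker's inequality, replacing this marginal by the standard Gaussian costs at most $\frac14\sqrt{\theta m/k}$ in total variation, on average over the sets.

The marginal law of $g$ is $\Pi_{|T|}$, where $\Pi_j\propto e^{-|g|^2/2}(1+\theta|g|^2/k)^{-j/2}$. We must remove its dependence on the sets. Take $\Pi^T=\Pi_{\bar j}$ with $\bar j=\mathbb E|T|$. The function $\frac12\log(1+\theta|g|^2/k)$ has squared gradient at most $\theta/(4k)$ and Hessian at least $-\theta I/(8k)$. So (2) applies to $\Pi_{\bar j}$ with $\kappa=1/2$, and
$$\mathrm{KL}(\Pi_j\,\|\,\Pi_{\bar j})\le(j-\bar j)^2\theta/(4k).$$
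This second replacement costs at most $\sqrt{\theta m/(8k)}$ on average. The two costs sum to less than $\sqrt{\theta m/k}$. ∎

Let $\zeta$ be a small absolute constant and $k_0$ a large one. We may assume that $\epsilon,\delta>0$ and $k\ge k_0$, since otherwise the term is $O(n^{-1/2})$. Set
$$\sqrt p=\min(1,\zeta k/n),\qquad m=np,\qquad\theta=\zeta\min(\delta,\epsilon/\sqrt p).$$
Then $m/k\le\zeta\sqrt p$ and $\theta\sqrt p\ge\zeta^2\min\{\epsilon,\delta,\delta k/n\}$.

*The laws.* For each unit, draw independently $R\sim\mathrm{Bernoulli}(p)$, a fair treatment $A$, and $y\sim N(0,I)$. The covariate is $X=(R,U)$.

- If $R=0$, then $U=0$, and the outcome in arm $a$ is $Y=y$.
- If $R=1$, then $U=y+z$, and the outcome in arm $a$ is $Y=p^{-1/4}y$.

Take $S=\{t:R_t=1\}$ and $S'=\{t:R_t=1,A_t\ne a\}$. Drawing the $z_t$ from $\mathsf Q_g^S$ or $\mathsf Q_g^{S'}$ gives i.i.d. observations, with laws that we call $P_g$ and $P_g'$. In the other arm, $y$ serves only to generate $U$, and $Y^a$ is drawn from the arm-$a$ conditional law given $X$. Thus (C2) holds.

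The nuisance estimates are the true nuisance functions for $\vartheta=0$. That is, $\hat\pi=1/2$, and on $R=1$ the fitted law of $y$ given $U$ is $N(U/2,I/2)$.

Suppose $k/2\le|g|^2\le2k$, so that $\theta/3\le\vartheta\le2\theta$. Put $\varsigma=1-p+\sqrt p\in[1,5/4]$.

*Under $P_g$,* treatment is randomized, so $\hat\pi$ is exact and $\Sigma^a=\varsigma I$. The fitted conditional law is wrong only on $R=1$ and along $v$. There $v^\top y$ has conditional mean $v^\top U/(2-\vartheta)$ and variance $(1-\vartheta)/(2-\vartheta)$. Hence
$$\|u^\top(\hat\sigma-\sigma)u\|_{2,\mathbb P}\le C\vartheta\,p^{1/2}p^{-1/2}|u|^2=C\vartheta|u|^2 .$$

*Under $P_g'$,* arm $a$ is unperturbed, so $\hat\sigma$ is exact. On $R=1$ we have $\pi=1/(1+\varrho)$, where $\varrho\le\sqrt2$ is the ratio of the $N(0,2-\vartheta)$ and $N(0,2)$ densities at $v^\top U$. Thus $\pi\ge1/3$ and $\|\pi-\hat\pi\|_{2,\mathbb P}\le C\vartheta\sqrt p$. Given $R=1$, the vector $p^{1/4}Y^a$ is an equal mixture of $N(0,I)$ and $N(0,I-\vartheta vv^\top/4)$. So $\Sigma^a=\varsigma I-\sqrt p\,\vartheta vv^\top/8$, and
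$$f(g)\le\varsigma(1-\theta\sqrt p/30)|g|^2.\tag{5}$$

Under both laws $Y^a$ is symmetric, $\Sigma^a\succeq\frac78I$, and $\mathbb E(w^\top Y^a)^4\le6|w|^4$. Hence (B2) holds with $K=8$. For small $\zeta$, both laws lie in $\mathcal U(\epsilon,\delta)$.

*The contradiction.* Take $(\omega,g,h)$ from Lemma A.2, generate one data set from $\omega$, and compute a convex estimate $\hat f$. For small $\zeta$ and large $k_0$, with probability at least $3/4$,
$$|g|^2,\ |g\pm h|^2\in[k/2,2k]\qquad\text{and}\qquad|h|^2\le8\theta m\le16\zeta\theta\sqrt p\,|g|^2.\tag{6}$$
Let $e$ be the largest of three relative errors of $\hat f$: at $g$ against $P_g$, at $g+h$ against $P'_{g+h}$, and at $g-h$ against $P'_{g-h}$. On the event (6), convexity and (5) give
$$(1-e)\varsigma|g|^2\le\hat f(g)\le\frac{\hat f(g+h)+\hat f(g-h)}2\le(1+e)\varsigma\Big(1-\frac{\theta\sqrt p}{30}\Big)(|g|^2+|h|^2).$$
If $16\zeta\le1/60$, this forces $e\ge\theta\sqrt p/120$.

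So for one of the three points, with probability at least $1/4$, its squared norm lies in $[k/2,2k]$ and its error is at least $\theta\sqrt p/120$. By Lemma A.2(i), this event has probability at least $1/8$ when the point is drawn from the prior and the data are then drawn from the corresponding law. Hence it has probability at least $1/8$ for some fixed point and its law, which lies in $\mathcal U(\epsilon,\delta)\subseteq\mathcal P(\epsilon,\delta)$. This proves the lower bound. ∎

For the simplex, run the construction in the orthogonal complement of the vector $\mathbf 1$, and add $N(0,k^{-3})\mathbf 1$ independently to the outcomes. Evaluate at $\mathbf 1/k+g/k^2$ and $\mathbf 1/k+(g\pm h)/k^2$, which lie in the simplex on the event (6). All three variances increase by $k^{-3}$, which is of their own order, so only the constant changes.

### A.3 Proof of Theorem 3.3

Use the preceding construction with $p=1$, $m=n$, and $\theta'=\zeta\theta$ in place of $\theta$. Property (i) follows from the conditional laws and propensity scores computed there.

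Let $\Phi(s)=\mathbb E\,\ell\{N(0,s)\}$. This function is smooth for $s>0$. Its derivative is half the integral of the $N(0,s)$ density against the nonzero measure $\ell''$, so $\Phi'>0$.

Evaluate the objective at $w=g/\sqrt k$. Under $P_g$ it equals $\Phi(|w|^2)$. Under $P_g'$, for $1/2\le|w|^2\le2$, it equals
$$\tfrac12\Phi(|w|^2)+\tfrac12\Phi\{(1-\vartheta/4)|w|^2\}\le\Phi(|w|^2)-\kappa_\ell\theta',$$
where $\kappa_\ell>0$ depends only on $\ell$.

The Hessian of $w\mapsto\Phi(|w|^2)$ is bounded on $1/4\le|w|^2\le4$, uniformly in $k$. On the event (6), the average of this function at $(g\pm h)/\sqrt k$ therefore exceeds its value at $g/\sqrt k$ by $O(|h|^2/k)=O(\theta'n/k)$. For $k\ge C_\ell n$, the excess is at most $\kappa_\ell\theta'/2$.

The target at the midpoint then exceeds the average of the two endpoint targets by at least $\kappa_\ell\theta'/2$. A convex estimate must err by at least $\kappa_\ell\theta'/4$ at one of the three points. Conclude with Lemma A.2(i) as before. ∎

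### A.4 Proof of Theorem 4.1

Let the rows of $G_j$ have covariance $I+H_j$. The remaining parameter is the cross-covariance $H_{+-}$ between corresponding rows of $G_+$ and $G_-$. Write $C_{xx},C_{yx},C_{yy}$ for the covariances in arm $a$, and $C_0$ for that of $X$ in the other arm. With $B=C_{yx}C_{xx}^{-1}=\rho I+O(\theta)$,
$$\Sigma^a=C_{yy}+(1-\pi)B(C_0-C_{xx})B^\top .$$
Replacing $B$ by $\rho I$ gives $\mathbb ED$. Hence, in spectral norm,
$$\Sigma^a=\mathbb ED+O(\theta^2)=I+\sum_j\nu_j\alpha_jH_j+O(\theta^2).\tag{7}$$

**Part (i).** The constant matrix $I$ has risk $O(\theta)$. For the lower bound, apply Lemma A.2 with $\theta'=\theta/2$ in place of $\theta$. Let $S$ be arm $a$, let $S'=\emptyset$ and $m=\pi n$, and let the $z_t$, $t\in S$, be the rows of $G_-$.

Choose $b$ with $1<b<c|\alpha_-|$. The total variation errors tend to zero. With probability at least $1-1/b-o(1)$, we have $|g|^2=\{1+o(1)\}k$ and $|h|^2\le b\theta'\pi n$. The spiked law then lies in $\mathcal G(\theta)$, and by (7) it has $f(g)=\{1+\pi|\alpha_-|\theta'+o(\theta)\}|g|^2$. The points $g\pm h$ correspond to the reference law.

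With $e$ the largest of the three relative errors, convexity gives
$$(1-e)\{1+\pi|\alpha_-|\theta'+o(\theta)\}\le(1+e)\{1+b\pi\theta'/c+o(\theta)\}.$$
Hence $e\gtrsim\theta$, and we conclude as in Section A.2.

**Part (ii).** We use two standard random matrix facts.

First, consider a fixed word in the $W_j$. By Wick's formula, its expectation is a finite sum of words in the covariance blocks, each multiplied by normalized traces of such words and by a bounded coefficient. At the reference law, its expected normalized trace is within $O(1/n)$ of a limit, which we denote by $\tau_\infty$ (Redelmeier 2011). In particular, for $q$ in (1),
$$\tau_\infty(Dq)=\gamma+c\sum_j\nu_j\alpha_j\beta_j .$$

Second, $\mu_{\gamma,\beta}$ has compact support, with left endpoint
$$\gamma-\inf_s\frac1s\Big\{c+\sum_j\nu_j\frac{(s\beta_j)^2}{1+s\beta_j}\Big\}.\tag{8}$$
The infimum is over $s>0$ such that all $1+s\beta_j>0$ (Marchenko and Pastur 1967; Silverstein and Choi 1995).

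**Lemma A.3.** *Let $c<c_2$ and $(\gamma,\beta)\ne0$. If $\mu_{\gamma,\beta}$ is supported on $[0,\infty)$, then $\tau_\infty(Dq)>0$.*

*Proof.* For $x,y>-1$, the arithmetic-geometric mean inequality gives $x^2/(1+x)+xy\ge-(\sqrt{1+y}-1)^2$. Apply this with $x=s\beta_j$ and $y=c\alpha_j$. By (8), $\gamma+c\sum_j\nu_j\alpha_j\beta_j\ge0$ provided that
$$1+c\alpha_j>0\ \text{ for all }j,\qquad c-\sum_j\nu_j(\sqrt{1+c\alpha_j}-1)^2>0.\tag{9}$$
These conditions are open in $(\alpha_j)$, so the inequality is strict when $\beta\neq0$. When $\beta=0$, we have $\gamma>0$. It remains to verify (9).

The first condition is $c<c_2$. Since $\sum_j\nu_j\alpha_j=1$, the second expression equals $2\sum_j\nu_j(\sqrt{1+c\alpha_j}-1)$. This is concave in $c$ and vanishes at zero, so it suffices to show that it is positive at $c_2$.

Put $d=(1-\pi)/\pi$, $b=|\alpha_-|$ and $r=\alpha_+/b>1$. We need
$$\sqrt{1+r}-2+d\big(\sqrt{1+\rho^2/b}-1\big)>0 .$$
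This is clear for $r\ge3$. The trace and determinant of the matrix defining $\alpha_\pm$ give
$$b(r-1)=1+d(1-\rho^2),\qquad rb^2=d(1+d)\rho^2(1-\rho^2)\le d\rho^2b(r-1).$$
Thus $d\rho^2/b\ge r/(r-1)$, and for $r<3$ we also have $\rho^2/b<2$. Since $\sqrt{1+x}-1\ge x/3$ on $[0,3]$, the required expression is at least
$$\sqrt{1+r}-2+\frac r{3(r-1)}.$$
This is at least $\sqrt2-2+2/3>0$ on $(1,2]$, and at least $\sqrt3-2+1/2>0$ on $[2,3]$. ∎

We claim that there is a sum of squares $F_0$ of symmetric polynomials in the $W_j$ such that
$$\tau_\infty(F_0)=1,\qquad\tau_\infty\{F_0(W_j-\nu_jI)\}=c\nu_j\alpha_j\quad\text{for all }j.$$
The vectors of left-hand sides form a convex cone in $\mathbb R^4$. If the target were outside it, separation would give $(\gamma,\beta)\ne0$ with $\tau_\infty(Dq)\le0$ and $\tau_\infty\{P(q)^2q\}\ge0$ for every real polynomial $P$. The latter forces $\mu_{\gamma,\beta}$ to be supported on $[0,\infty)$, contradicting Lemma A.3.

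By the Wick expansion, uniformly over $\mathcal G(\theta)$,
$$\mathbb EF_0=I+\sum_j\{x_jH_j+x_j'\tau(H_j)I\}+O(\theta^2+1/n),$$
with known bounded scalars $x_j,x_j'$. No term is linear in $H_{+-}$, because $F_0$ is unchanged by $G_-\mapsto-G_-$.

To find $x_j$, put $W_j^\circ=W_j-\tau(W_j)I$. At the reference law, the score in a traceless direction $H_j$ is $\frac n2\operatorname{tr}(H_jW_j)$. So $x_jH_j=\frac n2\mathbb E\{F_0\operatorname{tr}(H_jW_j)\}$. Take the inner product with $H_j$ and sum over an orthonormal basis of the traceless symmetric matrices, to get
$$x_j=\frac{nk}{(k-1)(k+2)}\,\mathbb E\tau(F_0W_j^\circ)=\nu_j\alpha_j+O(1/n).$$

Let $T_j=\tau(W_j)/\nu_j$, which equals $1+\tau(H_j)+O(1/n)$ in $L_4$. Define the PSD estimator
$$F=\Big\{1-\sum_jx_j'(T_j-1)\Big\}_+F_0 .$$
For unit $w$, the gradient of $w^\top F_0w$ in the underlying standard Gaussians is at most $n^{-1/2}$ times a fixed polynomial in $\max_j\|W_j\|$. These norms have bounded moments, so the Gaussian Poincaré inequality gives $\operatorname{var}(w^\top F_0w)=O(1/n)$. The scalar factor cancels the terms $x_j'\tau(H_j)$ to first order. Hence, in $L_2$,
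$$w^\top Fw=1+\sum_j\nu_j\alpha_jw^\top H_jw+O(\theta^2+n^{-1/2}).$$
Comparison with (7) completes the proof. ∎

### A.5 Proof of Theorem 4.2

All expectations are at the reference law. By (7), $D$ is locally unbiased. So $F$ is locally unbiased exactly when the entries of $F-D$ are orthogonal to the constants and to all entries of the $W_j$ and of $G_+^\top G_-$. In particular, $\mathbb E\tau(Fq)=\mathbb E\tau(Dq)$ for every $q$ in (1).

If $F$ is also PSD, then $0\le\mathbb E\tau(FW_-)=\mathbb E\tau(DW_-)\to\pi(1+c\alpha_-)$. This is impossible when $c>c_2$.

Now let $c<c_2$. Let $\Psi(\gamma,\beta)$ be the concave function maximized in the theorem. It tends to $-\infty$ along every ray from the origin. Indeed, either $\mu_{\gamma,\beta}$ charges $(0,\infty)$ and the quadratic term dominates, or Lemma A.3 applied to $-q$ makes the linear term negative. So the maximum is finite and attained.

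For $w$ uniform on the unit sphere and $\mathbb EF=I$,
$$n\,\mathbb E\{w^\top(F-I)w\}^2=\frac{2n}{k+2}\{\mathbb E\tau(F^2)-1\}+\frac{nk}{k+2}\operatorname{var}\tau(F).\tag{10}$$

**Lower bound.** For $F\succeq0$ we have
$$\tau(F^2)\ge2\tau(Fq_+)-\tau(q_+^2)\ge2\tau(Fq)-\tau(q_+^2).$$
Take expectations, use local unbiasedness, and choose $(\gamma,\beta)$ to maximize $\Psi$. By (10), $\liminf V_n\ge V(c)$.

**Upper bound.** The variables $T_j$ are independent gamma variables with mean 1 and shape $N_j=\nu_jnk/2$. They are independent of the matrices $\bar W_j=W_j^\circ/T_j$. Let $R$ be $\prod_jT_j^{\nu_j\alpha_j}$ divided by its mean. Gamma moments give
$$\operatorname{var}R=O(n^{-2}),\qquad\mathbb E(RT_j)=1+\nu_j\alpha_j/N_j=\mathbb E\{\tau(D)T_j\}.$$
Put $e_j=\mathbb E\tau(DW_j^\circ)/\mathbb E(RT_j)$, which tends to $c\nu_j\alpha_j$. With $\bar q=\gamma I+\sum_j\beta_j\bar W_j$, define
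$$\Psi_n(\gamma,\beta)=2\gamma+2\sum_je_j\beta_j-\mathbb E\tau(\bar q_+^2).$$
These concave functions converge pointwise to $\Psi$, hence locally uniformly. So for large $n$ they have bounded maximizers, and $\max\Psi_n\to\max\Psi$. At a maximizer, stationarity gives
$$\mathbb E\tau(\bar q_+)=1,\qquad\mathbb E\tau(\bar q_+\bar W_j)=e_j,\qquad\mathbb E\tau(\bar q_+^2)=\max\Psi_n .$$

Set $F=R\bar q_+$. This estimator is PSD and orthogonally equivariant, and $\mathbb EF=I$. By equivariance, the map $H\mapsto\mathbb E\{(F-D)\operatorname{tr}(HW_j)\}$ on symmetric matrices has the form $xH+x'\tau(H)I$. By construction,
$$\mathbb E\tau\{(F-D)W_j^\circ\}=0,\qquad\mathbb E\{\tau(F-D)T_j\}=0,$$
so $x=x'=0$. Orthogonality to $G_+^\top G_-$ follows from the symmetry $G_-\mapsto-G_-$. Thus $F$ is locally unbiased.

Each $G_j/\sqrt{T_j}$ is uniform on the sphere of radius $\sqrt{\nu_jnk}$. On the product of these spheres, $\tau(\bar q_+)$ is $O\{(nk)^{-1/2}\}$-Lipschitz. The Poincaré inequality therefore gives $\operatorname{var}\tau(\bar q_+)=O(n^{-2})$, and hence $\operatorname{var}\tau(F)=O(n^{-2})$. By equivariance, $\operatorname{var}(w^\top Fw)$ is the same for all unit $w$. Now (10) gives $\limsup V_n\le V(c)$.

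**The threshold.** The choice $(\gamma,\beta)=(1,\alpha)$ gives $q=D$, and $\tau_\infty(D^2)=1+cV_{\rm eff}/2$. Therefore
$$V(c)\ge V_{\rm eff}+\frac2c\int_{x<0}x^2\,d\mu_{1,\alpha}(x).$$
If $\mu_{1,\alpha}$ has no negative part, then $\mathbb E\tau\{(D-D_+)^2\}\to0$. Applying the inequality from the lower bound to $F=D_+$ then gives $\Psi\le\tau_\infty(D^2)$ everywhere, so $V(c)=V_{\rm eff}$.

By (8), the left endpoint of $\mu_{1,\alpha}$ is
$$\max_{0<s<1/|\alpha_-|}\ \frac1s\Big\{\sum_j\nu_j\frac{s\alpha_j}{1+s\alpha_j}-c\Big\}.$$
This is nonnegative exactly when $c\le c_1$. ∎
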